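# Minimax tests for the functional linear model with unknown principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of the nullity of the slope in the Gaussian functional linear model. The alternative is described in the eigenbasis of the covariance operator, and both this basis and the noise variance are unknown. For every sequence of eigenvalues and every set of alternatives with signal-to-noise ratio at most one, we reduce the problem to an explicit model of independent noncentral $\chi^2$ variables. There is one variable for each group of principal components that the sample cannot separate. The reduction determines the minimax sample size within a logarithmic factor for all spectra, and within constants for the usual ones. It yields the separation rate of every ellipsoid without any spacing or smoothness condition. It also shows that, for some $\ell_p$-balls, not knowing the principal components changes the exponent of the rate.

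*AMS subject classifications:* Primary 62J05; secondary 62G10, 60B20.

*Keywords:* functional linear regression, principal component analysis, minimax testing, unknown covariance.

## 1. Introduction

In the functional linear model, a real response $Y$ depends on a centered random element $X$ of a separable Hilbert space $\mathcal H$ through
$$Y=\langle X,\theta\rangle+\epsilon, \tag{1}$$
where the noise $\epsilon$ is independent of $X$ and has unknown variance $\sigma^2$. From an i.i.d. sample, we want to test $H_0:\theta=0$.

Let $(\lambda_j,V_j)_{j\ge1}$ be the eigenelements of the covariance operator $\Gamma$ of $X$. Alternatives are usually specified by conditions on the coefficients $\langle\theta,V_j\rangle$. Unlike in nonparametric regression, the basis in which they are written has to be learned from the data. This paper determines what that costs.

Tests based on the empirical principal components go back to Cardot et al. [6]. Hilgert, Mas and Verzelen [9] studied their optimality over the ellipsoids $\sum_j\langle\theta,V_j\rangle^2/a_j^2\le R^2\sigma^2$. They proved that detection from $n$ observations requires $\|\Gamma^{1/2}\theta\|^2/\sigma^2$ to be at least of order
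$$\sup_{k\ge1}\min\Big(R^2a_k^2\lambda_k,\ \frac{\sqrt k}{n}\Big). \tag{2}$$
They attained (2) with a Fisher test, under a decay condition on the eigenvalues and provided that the critical $k$ is at most $n^{1/4}/\log^4n$. When $a_k^2\lambda_k=k^{-s}$, this means $s>7/2$. Related procedures are studied in [14, 17]. The proof of the lower bound (2) gives the eigenfunctions to the statistician, so it cannot detect any cost of estimating them.

Two other bodies of work are relevant. The first concerns signal detection in a known basis, for ellipsoids and Besov bodies [4, 10, 15, 25] and for more general sets [1, 16]. The second concerns the accuracy of principal component analysis. It includes perturbation bounds for separated eigenvalues [8, 11], lower bounds based on invariance [26], and the description of sample eigenvectors in random matrix theory [2, 12, 13]. These results do not settle the testing problem, since a test may perform well even when no individual eigenfunction can be estimated.

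Our objective is a minimax theory that covers all spectra and all alternatives. In Section 3, we group the leading eigenvalues into *cells*. Roughly, $D$ consecutive eigenvalues form a cell when their relative spread is at most $\sqrt{D/n}$. The *cell model* observes one noncentral $\chi^2$ variable per cell, and one more for all the remaining eigenvalues.

Theorem 4.1 states that an arbitrary alternative is as hard to detect in model (1) as in the cell model. Thus the statistician loses the position of the signal inside each cell, and the signal carried by the small eigenvalues is attenuated by an explicit factor. Section 4 also derives the rates for single alternatives, ellipsoids and $\ell_p$-balls.

Section 5 discusses the scope of the results. The main proofs are in Section 6, the perturbation argument is in Section 7, and the remaining proofs are in the appendices.

## 2. Preliminaries

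### 2.1. Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\mathrm{TV}$ for the total variation distance. The law of $\|\mu+Z\|^2$, where $Z\sim\mathcal N(0,\mathrm{Id}_D)$ and $\|\mu\|^2=w$, is denoted $\chi^2_D(w)$. The restriction of a sequence $b$ to a set $I$ is $b_I$. A *prior* is a finitely supported probability measure. Tests may be randomized. The positive constants $c,C$ may change between occurrences.

### 2.2. Karhunen–Loève coordinates

Throughout, $X$ and $\epsilon$ are Gaussian and $\lambda_1\ge\lambda_2\ge\dots>0$ is an arbitrary summable sequence. Thus $X=\sum_j\sqrt{\lambda_j}\,\eta^{(j)}V_j$ with independent standard normal scores $\eta^{(j)}$. We describe the slope by the correlations
$$b_j=\mathrm{corr}(Y,\eta^{(j)})=\frac{\sqrt{\lambda_j}\,\langle\theta,V_j\rangle}{\sqrt{\mathrm{Var}\,Y}} .$$
Up to an unknown scale factor,
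$$Y=\sum_jb_j\eta^{(j)}+\sqrt{1-\|b\|^2}\ \varepsilon,\qquad\varepsilon\sim\mathcal N(0,1).$$

An *alternative* is any subset $B$ of $\{b\in\ell_2:\|b\|^2\le1/2\}$. This bound means $\|\Gamma^{1/2}\theta\|\le\sigma$. Under it, $b_j^2$ is within a factor $2$ of $\lambda_j\langle\theta,V_j\rangle^2/\sigma^2$.

**Definition 2.1 (Minimax sample size).** Let $N(B)\in\{1,2,\dots,\infty\}$ be the smallest sample size for which some test of $b=0$ against $b\in B$ has both error probabilities at most $1/4$, for every orthonormal basis $(V_j)$ and every $\sigma>0$. The test may depend on $(\lambda_j)$ and on $B$.

## 3. The cell model

### 3.1. Partition of the spectrum

For an integer $n\ge1$, let $\tau_n$ be the solution of
$$\sum_{j\ge1}\min(1,\lambda_j/\tau_n)^2=n. \tag{3}$$

**Definition 3.1.** Let $A\ge1$. An *$n$-partition with constant $A$* is a partition $\mathcal P$ of a possibly empty segment $\{1,\dots,h\}$ into intervals, called cells, that satisfies the following conditions with $r_I=\min(1,\sqrt{|I|/n})$.

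**C.1** $\lambda_{h+1}\le\tau_n$, and $\lambda_j\ge\tau_n/A$ for $j\le h$.

**C.2** $|\log(\lambda_l/\lambda_j)|\le Ar_I$ for all $j,l\in I$.

**C.3** $\#\{l\ge1:|\log(\lambda_l/\lambda_j)|\le r\}\le Anr^2$ for all $j\in I$ and $r_I\le r<1$.

To such a partition we attach
$$\kappa=1\vee\max_{I\in\mathcal P}\max_{j\in I}\ \frac1n\sum_{l\ge1}\frac{\lambda_l^2}{(\lambda_l-\lambda_j)^2+r_I^2\lambda_j^2}. \tag{4}$$

Condition C.2 says that a cell is too narrow to be resolved, and C.3 says that no much larger group around it is that narrow. By (3) and C.1, $h\le A^2n$.

**Lemma 3.2.** *For every spectrum and every $n$, there is an $n$-partition with $A=e^5$ and $\kappa\le C\log(en)$, where $C$ is universal.*

*If $\lambda_j=j^{-a}$ with $a>1$, one may give $\lceil j^2/n\rceil$ elements to the cell that starts at $j$. If $\lambda_j=e^{-aj}$ with $a>0$, one may take singletons. In both cases $A$ and $\kappa$ are bounded in terms of $a$ only.*

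### 3.2. Definition

We add to $\mathcal P$ an extra label $0$, and set
$$D_I=|I|,\quad w_I(b)=n\|b_I\|^2\quad(I\in\mathcal P),\qquad\quad D_0=n,\quad w_0(b)=n\sum_{j>h}\frac{\lambda_j}{\tau_n}\,b_j^2 .$$

**Definition 3.3 (Cell model).** At strength $t>0$, one observes independent variables
$$\xi_I\sim\chi^2_{D_I}\big(t\,w_I(b)\big),\qquad I\in\mathcal P\cup\{0\}.$$
The alternative $B$ is *detectable* in this model if some test of $b=0$ against $b\in B$ has both error probabilities at most $1/4$.

We also define a quantity that involves no test. Put $\psi_D(x)=\min(x/D,\sqrt x)$ and
$$\Omega(w,w')=\sum_I\psi_{D_I}(w_Iw_I'),\qquad \mathcal J_n(B)=\inf_\pi\iint e^{\Omega(w(b),w(b'))}\,d\pi(b)\,d\pi(b'),$$
where $\pi$ ranges over the priors on $B$.

## 4. Minimax sample size and separation distances

### 4.1. General alternatives

**Theorem 4.1.** *For all $A\ge1$ and $t>0$, there are constants $c,C$, depending only on $(A,t)$, with the following property. Take any spectrum, any $n$-partition with constant $A$, and any alternative $B$.*

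1. *If $B$ is detectable in the cell model at strength $t$, then $N(B)\le C\kappa n$.*
2. *If it is not, then $N(B)\ge cn$.*

*The same two conclusions hold under $\mathcal J_n(B)\ge2$ and $\mathcal J_n(B)<2$, respectively.*

**Remark 4.1.** Use the partitions of Lemma 3.2, and let $n^*$ be the first $n$ such that $\mathcal J_n(B)\ge2$. Applying the theorem at $n^*$ and $n^*-1$ gives, with universal constants,
$$c\,n^*\le N(B)\le C\,n^*\log(en^*).$$
For polynomial or exponential eigenvalues, $N(B)\asymp n^*$ uniformly in $B$.

**Remark 4.2.** No convexity or monotonicity is required of $B$. Sparse classes and Besov bodies are covered. So are unions of regularity classes, which describe problems of adaptation.

**Corollary 4.2.** *Assume that $\{(b_j^2)_j:b\in B\}$ is convex, which holds when $B$ is a single point. Let*
$$\mathcal I_n(B)=\inf_{b\in B}\Bigg[n^2\sum_{I\in\mathcal P}\frac{\|b_I\|^4}{|I|}+n\Big(\sum_{j>h}\frac{\lambda_j}{\tau_n}b_j^2\Big)^2\Bigg].$$
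*For any $u>0$, $\mathcal I_n(B)\le u$ implies $N(B)\ge cn$, and $\mathcal I_n(B)\ge u$ implies $N(B)\le C\kappa n$. The constants depend only on $(A,u)$.*

### 4.2. Ellipsoids

Let $(\gamma_k)$ be positive and nonincreasing, with limit $0$. For $0<\rho^2\le1/2$, consider
$$B_\gamma(\rho)=\Big\{b:\ \sum_kb_k^2/\gamma_k\le1,\quad\rho^2\le\|b\|^2\le1/2\Big\}.$$
Up to factors $2$, the choice $\gamma_k=R^2a_k^2\lambda_k$ gives the ellipsoids of [9]. For $k\le h$, let $d_n(k)$ be the largest index in the cell of $k$. For $k>h$, let $d_n(k)=n\tau_n^2/\lambda_k^2$. In both cases $d_n(k)\ge k$.

**Corollary 4.3.** *Let*
$$\rho_n^2=\sup_{k\ge1}\min\Big(\gamma_k,\ \frac{\sqrt{d_n(k)}}{n}\Big).$$
*If $\rho^2<\rho_n^2$, then $N(B_\gamma(\rho))\ge cn$. If $\rho^2\ge2\rho_n^2$, then $N(B_\gamma(\rho))\le C\kappa n$. The constants depend only on $A$.*

With unknown eigenfunctions, (2) must therefore be corrected by replacing $\sqrt k$ with $\sqrt{d_n(k)}$.

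**Remark 4.3.** Take $\lambda_k=k^{-a}$ and $\gamma_k=k^{-s}$. Then $d_n(k)\asymp k\vee n(k/n)^{2a}$. The squared minimax separation distance is of order
$$n^{-2s/(2s+1)}\quad\text{if }s\ge\tfrac12,\qquad\qquad n^{-s(2a+1)/(2a+2s)}\quad\text{if }0<s<\tfrac12 .$$
For Gaussian curves, the threshold $7/2$ in [9] thus becomes $1/2$, and the rate (2) is unattainable below it.

### 4.3. $\ell_p$-balls

A polynomial price can occur even for bounded sets of slopes. Let $\lambda_j=j^{-a}$ with $a>1$, and let $1\le p<2$. The condition $\sum_j|\langle\theta,V_j\rangle|^p\lesssim\sigma^p$ corresponds to
$$B_p(\rho)=\Big\{b:\ \sum_j(j^{a/2}|b_j|)^p\le1,\quad\rho^2\le\|b\|^2\le1/2\Big\}.$$

**Corollary 4.4.** *Set*
$$\nu=\max\Big(\frac{p}{ap+1},\ \frac{3p-2}{2(ap+p-1)}\Big).$$
*There are constants depending on $(a,p)$ such that, for large $n$, $N(B_p(\rho))\ge cn$ if $\rho^2\le cn^{-1+\nu/2}$, and $N(B_p(\rho))\le Cn$ if $\rho^2\ge Cn^{-1+\nu/2}\log n$.*

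The first term of the maximum gives the classical exponent for a known basis [4, 15]. The second term is strictly larger exactly when $a<2-1/p$.

## 5. Discussion

The lower bounds hold although the eigenvalues are known, so they isolate the effect of the unknown eigenfunctions and noise level. The tests in the upper bound use the eigenvalues, as does the optimally tuned Fisher test of [9]. We do not prove adaptation to the spectrum, and for a general $B$ the test need not be computable efficiently. The proofs also rely on Gaussianity, whereas the upper bounds of [9] only assume moments.

The factor $\kappa$ is large only if C.3 is close to an equality at many dyadic scales $r$ around some eigenvalue. For such spectra, a characterization within constants remains open.

## 6. Main proofs

In this section, $c$ and $C$ may depend on $(A,t)$. In Section 6.1 they are universal.

### 6.1. Additional notations and four lemmas

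For a sample of size $m$, let $\boldsymbol\eta_j\in\mathbb R^m$ be the vector of $j$-th scores, and let $\mathbf Z$ be the array with these columns. The Gram matrix
$$W=\big(\langle X_i,X_{i'}\rangle\big)_{i,i'\le m}=\sum_j\lambda_j\boldsymbol\eta_j\boldsymbol\eta_j^\top$$
is observed, and we put $K=W/m$. Its eigenvectors are the empirical principal components. It is unchanged when columns of $\mathbf Z$ change sign. We set
$$e_n(b)=\sum_j\min(1,\lambda_j/\tau_n)\,b_j^2,$$
which is nondecreasing in $n$.

We use two standard facts. First, let $g_i\sim\mathcal N(0,\Sigma_i)$ be independent vectors of dimension at most $d$, with $\|\Sigma_i\|\le c_i$. Bernstein's inequality on a net of the sphere [24] gives, with probability at least $1-e^{-d}$,
$$\Big\|\sum_i(g_ig_i^\top-\Sigma_i)\Big\|\le C\Big(\sqrt{d\textstyle\sum_ic_i^2}+d\max_ic_i\Big). \tag{5}$$
Second, by Pinsker's inequality,
$$\mathrm{TV}\big(\mathcal N(\mu,s\,\mathrm{Id}_m),\mathcal N(\mu,\mathrm{Id}_m)\big)\le C\sqrt m\,|s-1|. \tag{6}$$

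The first lemma builds a test when all second moments are large. The test tolerates the loss of the signal in many cells.

**Lemma 6.1.** *Let $(D_I)$ be finitely many positive integers, $\mathcal W$ a bounded set of nonnegative vectors $(w_I)$, and $\alpha\in(0,1)$. Assume that $\iint e^{\Omega/4}d\pi\,d\pi\ge\alpha^{-2}$ for every prior $\pi$ on $\mathcal W$. Observe independent vectors $y_I\sim\mathcal N(\mu_I,\mathrm{Id}_{D_I})$. Then there is a level-$\alpha$ test of $\mu=0$, based on the norms $\|y_I\|$, with the following property. For each $w\in\mathcal W$, there is a probability vector $(p_I)$ such that the power is at least $1-\alpha$ whenever*
$$\sum_Ip_I\,\mathbf 1\{\|\mu_I\|^2\ge144\,w_I\}\ge1/6 .$$

The second lemma locates each true principal component among the empirical ones. For non-real $z$, define
$$s(z)=\frac1m\sum_l\frac{\lambda_l^2}{|\lambda_l-z|^2},\qquad\zeta(z)=z+\frac1m\sum_l\frac{\lambda_lz}{z-\lambda_l}.$$
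A direct computation and the Cauchy–Schwarz inequality give
$$\mathrm{Im}\,\zeta(z)=(1-s(z))\,\mathrm{Im}\,z,\qquad|\zeta(z)-\zeta(z')-(z-z')|\le\sqrt{s(z)s(z')}\,|z-z'|. \tag{7}$$

**Lemma 6.2.** *There is a universal $\delta_0>0$ with the following property. Let $z=\lambda_j+\mathrm iy$ with $0<y\le\lambda_j$ and $s(z)\le\delta\le\delta_0$. Let $\Pi_u$ be the spectral projector of $K$ for the interval of center $\mathrm{Re}\,\zeta(z)$ and radius $uy$. Then*
$$\mathbb E\|(\mathrm{Id}-\Pi_1)\boldsymbol\eta_j\|^2\le C\delta^{1/4}m,\qquad\mathbb E\,\mathrm{rank}\,\Pi_u\le Cu^2m\,y^2/\lambda_j^2\quad(u\ge1).$$

The last two lemmas handle the small eigenvalues.

**Lemma 6.3.** *For each $n$, some test based on at most $Cn$ observations has level $1/8$, and has power at least $7/8$ whenever $e_n(b)\ge C/\sqrt n$. This holds for all $(V_j)$ and $\sigma$.*

Let $\mathbb Q_b^p$ be the law of $\big(\sum_{l\le p}\lambda_l\boldsymbol\eta_l\boldsymbol\eta_l^\top,\ (\boldsymbol\eta_l)_{l>p},\ \mathbf Y\big)$ when $\mathrm{Var}\,Y=1$. The pair $(W,\mathbf Y)$ is a function of this triple.

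**Lemma 6.4.** *There is a universal $c_0\in(0,1)$ with the following property. Let $m\le c_0n$ and $\|b\|^2\le1/2$. Obtain $b'$ from $b$ by setting to zero any set of coordinates $j$ such that $\lambda_j\le\tau_n$. Then*
$$\limsup_{p\to\infty}\mathrm{TV}(\mathbb Q^p_b,\mathbb Q^p_{b'})\le C\big(\sqrt m\,e_n(b)+e^{-m/4}\big).$$

### 6.2. Reduction to second moments

Let $\mathsf e_D(x)=\mathbb E\exp(\sqrt x\,U_1)$, with $U$ uniform on the unit sphere of $\mathbb R^D$. Appendix B shows that
$$\psi_D/4\le\log\mathsf e_D\le\psi_D. \tag{8}$$
The cell model is equivalent to observing independent Gaussian vectors whose means have squared norms $tw_I$ and independent uniform directions. For a prior $\pi$, the second moment of the likelihood ratio under $H_0$ is therefore $\iint\prod_I\mathsf e_{D_I}(t^2w_Iw_I')\,d\pi\,d\pi$.

If $B$ is detectable, every mixture is at total variation distance at least $1/2$ from the null, so this second moment is at least $2$. By (8),
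$$\iint e^{\Omega(tw,tw')}d\pi\,d\pi\ge2\quad\text{for every prior on }B. \tag{9}$$
In particular, $\mathcal J_n(B)<2$ implies that $B$ is not detectable at strength $1$. Both (9) and $\mathcal J_n(B)\ge2$ imply, with $L=1\vee t^2$,
$$\iint e^{L\Omega}d\pi\,d\pi\ge2\quad\text{for every prior on }B. \tag{10}$$

Now suppose that $B$ is not detectable. Since $\sum_ID_I\le(A^2+1)n$, the statistic $\sum_I\xi_I$ detects all $b$ with $\sum_Iw_I\ge L'\sqrt n$, with both errors at most $1/8$, if $L'=L'(A,t)$ is large. Hence no test has both errors at most $1/8$ on the rest $B_0$ of $B$. The hypothesis of Lemma 6.1 must then fail for $\alpha=1/8$ and $\mathcal W=\{tw(b)/144:b\in B_0\}$. After enlarging $L'$, we obtain a prior $\pi$ on $B$ such that
$$\sum_Iw_I\le L'\sqrt n\quad\pi\text{-a.s.},\qquad\iint e^{\Omega/L'}d\pi\,d\pi\le64. \tag{11}$$

It remains to show that (10) implies $N(B)\le C\kappa n$ and that (11) implies $N(B)\ge cn$.

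### 6.3. Proof of the upper bound in Theorem 4.1

Assume (10). Let $T$ be a large constant and $\epsilon_0$ a small one. Set
$$m=\lceil T\kappa n\rceil,\qquad n'=\lceil m/c_0\rceil,\qquad B'=\{b\in B:e_{n'}(b)\le\epsilon_0/\sqrt m\}.$$
Lemma 6.3, applied at a large multiple of $n'$, detects $B\setminus B'$ from $Cm$ observations with both errors at most $1/8$. It suffices to do the same for $B'$, which we may assume nonempty.

On $B'$ we have $w_0\le ne_n(b)\le\epsilon_0\sqrt n$, so the label $0$ contributes at most $\epsilon_0^2$ to $\Omega$. Let $\Omega_{\mathcal P}$ be the sum over the cells of $\mathcal P$ only. For $\epsilon_0$ small,
$$\iint e^{L\Omega_{\mathcal P}}d\pi\,d\pi\ge3/2\quad\text{for every prior on }B'. \tag{12}$$

**Step 1: spectral windows.** For $j\in I$, write $r_j=r_I$ and define
$$y_j=\min_{l\le h}\{r_l\lambda_l+|\lambda_l-\lambda_j|\},\qquad z_j=\lambda_j+\mathrm iy_j/100 .$$
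Then $y_j\le r_j\lambda_j$ and $|y_j-y_l|\le|\lambda_j-\lambda_l|$. If $l^*$ attains the minimum, every real $x$ satisfies
$$200\,|x-z_j|\ge|x-\lambda_j|+y_j\ge|x-\lambda_{l^*}|+r_{l^*}\lambda_{l^*}.$$
By (4), $s(z_j)\le200^2/T$. Let $J_j$ be the interval of center $\mathrm{Re}\,\zeta(z_j)$ and radius $y_j/100$. Let $P_I$ be the spectral projector of $K$ for $J_I=\bigcup_{j\in I}J_j$.

We claim that each real number lies in at most $M=M(A)$ of the sets $J_I$. If $J_l$ meets $J_j$, then (7) gives
$$|\lambda_j-\lambda_l|\le2|\zeta(z_j)-\zeta(z_l)|\le(y_j+y_l)/25,$$
and hence $|\lambda_j-\lambda_l|\le y_j/12$. It follows that $r_l\ge y_l/\lambda_l\ge y_j/(4\lambda_j)$, so the cell of $l$ has at least $ny_j^2/(16\lambda_j^2)$ elements.

Since cells are intervals, all but two of these cells have all their eigenvalues in $[\lambda_j-y_j/12,\lambda_j+y_j/12]$. This interval contains at most $Cny_j^2/\lambda_j^2$ of $\lambda_1,\dots,\lambda_h$. When $y_j\ge\lambda_j/10$, this follows from $h\le A^2n$. Otherwise it follows from C.3 at $l^*$, with $r=2y_j/\lambda_j$. The claim is proved, and it implies
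$$\sum_IP_I\preceq M\,\mathrm{Id}. \tag{13}$$

**Step 2: each window captures its cell.** Fix $I$ and $j\in I$. By C.2 and (7), $J_I$ lies within distance $Cr_I\lambda_j$ of $\mathrm{Re}\,\zeta(\lambda_j+\mathrm ir_I\lambda_j)$. Lemma 6.2 gives $\mathbb E\,\mathrm{rank}\,P_I\le C(m/n)|I|$.

Changing the sign of one column of $\mathbf Z$ preserves $P_I$, so cross terms have mean zero. Thus, for any $b$, Lemma 6.2 also gives
$$\mathbb E\|(\mathrm{Id}-P_I)\mathbf Zb_I\|^2=\sum_{j\in I}b_j^2\,\mathbb E\|(\mathrm{Id}-P_I)\boldsymbol\eta_j\|^2\le CT^{-1/4}m\|b_I\|^2 .$$
Moreover $\|\mathbf Zb_I\|^2\sim\|b_I\|^2\chi^2_m$. Put $D_I'=\lceil C_1(m/n)|I|\rceil$. For $C_1$ and $T$ large, with probability at least $2/3$,
$$\mathrm{rank}\,P_I\le D'_I\quad\text{and}\quad\|P_I\mathbf Zb_I\|^2\ge m\|b_I\|^2/2 .$$
This event is preserved when all the columns in $I$ change sign together. For one of the two signs, $\|P_I\mathbf Zb\|\ge\|P_I\mathbf Zb_I\|$. Therefore the event
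$$E_I=\big\{\mathrm{rank}\,P_I\le D_I',\ \ \|P_I\mathbf Zb\|^2\ge m\|b_I\|^2/2\big\}$$
has probability at least $1/3$.

**Step 3: the test for unit noise variance.** Suppose for now that $\mathbf Y\sim\mathcal N(\varrho\mathbf Zb,\mathrm{Id}_m)$ given $\mathbf Z$, with $\varrho\ge1/2$.

If $\mathrm{rank}\,P_I\le D'_I$, let $S_I$ be $M^{-1/2}P_I$ followed by an isometry of its range into $\mathbb R^{D_I'}$, chosen as a function of $K$. Otherwise let $S_I=0$. By (13), $S=(S_I)_I$ is a contraction. Adding independent $\mathcal N(0,\mathrm{Id}-SS^\top)$ noise to $S\mathbf Y$ produces, given $\mathbf Z$, independent vectors $y_I\sim\mathcal N(\mu_I,\mathrm{Id}_{D'_I})$. Under $H_0$, $\mu=0$. On $E_I$,
$$\|\mu_I\|^2\ge\frac{m\,w_I(b)}{8Mn}=:144\,\widetilde w_I(b).$$

The kernel $\Omega$ computed from $(D_I',\widetilde w_I)$ is at least $c(m/n)\Omega_{\mathcal P}$, where $c$ does not depend on $T$. By (12) and Jensen's inequality, Lemma 6.1 applies to $\mathcal W=\widetilde w(B')$ with $\alpha=1/100$, once $T$ is large.

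Suppose that $b$ agrees on $\{1,\dots,h\}$ with an element of $B'$. The variable $\sum_Ip_I\mathbf 1_{E_I}$ takes values in $[0,1]$ and has mean at least $1/3$. It is thus at least $1/6$ with probability at least $1/5$. The test has level $0.01$ and power at least $0.19$.

**Step 4: unknown variance.** Let $b\in B'$ or $b=0$. Divide $\mathbf Y$ by the root mean square of $\lceil m/\epsilon_0^2\rceil$ further responses. This replaces the unknown scale by an independent factor $\varrho$, and $|\varrho^2-1|\le C\epsilon_0/\sqrt m$ with probability at least $0.99$.

Obtain $b'$ by removing from $b$ the coordinates with $\lambda_j\le\tau_{n'}$. By (3), $\tau_{n'}\le\tau_n\sqrt{n/n'}<\tau_n/A$, so $b'$ agrees with $b$ on $\{1,\dots,h\}$. By Lemma 6.4, replacing $b$ by $b'$ changes the law of $(K,\mathbf Y)$ by at most $C(\epsilon_0+e^{-m/4})$. Since $\|b'\|^2\le\epsilon_0/\sqrt m$, (6) allows us to replace the noise variance $\varrho^2(1-\|b'\|^2)$ by $1$, at a further cost $C\epsilon_0$.

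We are then in the setting of Step 3. For $\epsilon_0$ small and $T$ large, the resulting test has level at most $0.05$ and power at least $0.15$ on $B'$. Repeating it on a bounded number of independent samples, and thresholding the proportion of rejections at $0.1$, brings both errors below $1/8$. ∎

### 6.4. Proof of the lower bound in Theorem 4.1

Let $\pi$ satisfy (11), and let $m=\lfloor\epsilon_1n\rfloor$ for a small constant $\epsilon_1$. Since $N(B)\ge1$, we may assume that $m$ is large.

**Step 1: invariance.** Take $\mathrm{Var}\,Y=1$. Under both hypotheses, draw $(V_j)$ by applying a Haar orthogonal transformation to the first $p$ vectors of a fixed basis. Given $\mathbf Z$, the law of the first $p$ coordinates of the curves depends only on their Gram matrix. So the data can be generated from an observation of $\mathbb Q_b^p$ by a kernel that does not depend on $b$. It suffices to prove that $\mathrm{TV}(\int\mathbb Q^p_b\,d\pi,\mathbb Q_0^p)<1/2$ for some $p$.

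**Step 2: removing the small eigenvalues.** Let $n_1=\lceil m/c_0\rceil\le n$. Keep the cells that contain an eigenvalue larger than $\tau_{n_1}$. By C.2 and (3), they contain at most $e^{2A}n_1\le Cm$ indices in total. All other indices have $\lambda_j\le\tau_{n_1}$.

By (11), $e_{n_1}(b)\le e_n(b)\le L'/\sqrt n$. Lemma 6.4 lets us set $b$ to zero outside the kept cells, at a cost $C(\sqrt{\epsilon_1}+e^{-m/4})$ for large $p$. The remaining vector has $\|b\|^2\le L'/\sqrt n$. By (6), we may also set the noise variance to $1$, at a cost $C\sqrt{\epsilon_1}$.

**Step 3: revealing the cells.** For a kept cell, let $\Lambda_I=\mathrm{diag}(\lambda_j)_{j\in I}/\min_{j\in I}\lambda_j$. By C.2,
$$\mathrm{Id}\preceq\Lambda_I\preceq\big(1+C\sqrt{|I|/n}\big)\mathrm{Id}.$$
We reveal $\mathbf X_I=\mathbf Z_I\Lambda_I^{1/2}O_I$, where the $O_I$ are independent Haar orthogonal matrices. We also reveal all other columns of $\mathbf Z$, which now carry no signal. For $p\ge h$, this determines the first two components of the triple defining $\mathbb Q_b^p$.

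Let $\mathbf X_*$ be the concatenation of the $\mathbf X_I$. The response is
$$\mathbf Y=\mathbf X_*\vartheta+\boldsymbol\varepsilon,\qquad\vartheta_I=O_I^\top\Lambda_I^{-1/2}b_I .$$
By (5), $\|\mathbf X_*\|^2\le C_2m$ with probability at least $1-e^{-m}$. On this event, $\mathbf Y$ can be simulated from $y\sim\mathcal N(\mu,\mathrm{Id})$, where $\mu=\sqrt{C_2m}\,\vartheta$, by applying a contraction and adding noise.

We therefore study the experiment $(\mathbf X_*,y)$. The second moment of its likelihood ratio is
$$\iint\prod_I\mathbb E\,e^{\langle\mu_I,\mu'_I\rangle}\,d\pi(b)\,d\pi(b'). \tag{14}$$
Here $\mu_I$ and $\mu'_I$ are built from $(b,O_I)$ and $(b',O'_I)$, where $O_I,O_I'$ are independent draws from the conditional law of $O_I$ given $\mathbf X_I$.

**Step 4: the rotation inside a cell stays hidden.** Fix a kept cell, and write $D=|I|$ and $x=\|\mu_I\|^2\|\mu_I'\|^2$. This number does not depend on the rotations, and $x\le(C_2\epsilon_1)^2w_Iw_I'$. We prove that
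$$\mathbb E\,e^{\langle\mu_I,\mu_I'\rangle}\le e^{C\psi_D(x)}. \tag{15}$$

Let $\Xi=\mathbf X_I^\top\mathbf X_I-m\,\mathrm{Id}$. The conditional density of $O_I$ with respect to Haar measure is proportional to
$$\exp\Big(-\tfrac12\mathrm{tr}\big[(\Lambda_I^{-1}-\mathrm{Id})\,O\,\Xi\,O^\top\big]\Big).$$
It is invariant under sign changes of the rows of $O$. Given $\mathbf X_I$, the expectation in (15) is thus at most $\cosh\sqrt x$. This proves (15) if $D\le3$ or $\sqrt x\ge D/2$.

In the remaining case, (5) and $D\le Cm$ give $\|\Xi\|\le C\sqrt{mD}$ with probability at least $1-e^{-D}$. In the Hilbert–Schmidt metric, the Hessian of the log-density then has norm at most
$$2\|\Lambda_I^{-1}-\mathrm{Id}\|\,\|\Xi\|\le C\sqrt{\epsilon_1}\,D.$$
Each component of the orthogonal group has Ricci curvature $(D-2)/4$ [18]. For $\epsilon_1$ small, the weighted curvature is therefore at least $D/16$. The Bakry–Émery criterion and Herbst's argument [3] give $\mathbb Ee^{f-\mathbb Ef}\le\exp(8\,\mathrm{Lip}(f)^2/D)$ on each component. Curvature is used in a similar way for matrix integrals in [7].

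Apply this to $f(O_I)=\langle\mu_I,\mu_I'\rangle$, with $\mu'_I$ fixed. This function is $\sqrt x$-Lipschitz. It has mean zero on each component, by invariance under even sign changes. Using $\cosh\sqrt x$ on the exceptional event, we get
$$\mathbb E\,e^{\langle\mu_I,\mu_I'\rangle}\le e^{8x/D}+e^{-D}(\cosh\sqrt x-1)\le e^{8x/D}+xe^{-D/2}\le e^{9x/D}.$$
This proves (15).

By (15), (11) and Jensen's inequality, (14) is at most $\iint e^{C\epsilon_1\Omega}d\pi\,d\pi\le64^{CL'\epsilon_1}$. This tends to $1$ as $\epsilon_1\to0$. For $\epsilon_1$ small and $m$ large, all the total variation errors add up to less than $1/2$. Hence $N(B)>m$. ∎

## 7. Arguments based on perturbation theory

We prove Lemma 6.2. In [9], the empirical resolvent is compared with the true one at the same point, which requires the eigenvalues to move less than their spacings. We compare the resolvent of $K$ at $\zeta(z)$ with that of $\Gamma$ at $z$. The tools are Gaussian integration by parts [20] and the continuity argument used for local laws [12].

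### 7.1. Preliminary facts

Let $z=\lambda_j+\mathrm iy$, for any $y>0$ such that
$$s(z)\le\delta,\qquad|z|^2\le2\delta my^2. \tag{16}$$
The point in the lemma satisfies (16), because $s(z)\ge\lambda_j^2/(my^2)$. Condition (16) is preserved when $y$ increases.

Write $\zeta=\zeta(z)$ and $v=\mathrm{Im}\,\zeta\in[(1-\delta)y,y]$. Define
$$G=(K-\zeta)^{-1},\qquad g=\mathrm{tr}\,G/m,\qquad\bar g=\mathbb Eg,\qquad\omega=-1/\bar g.$$
Let $G_l$ be the resolvent with the $l$-th term of $K$ removed. Put $q_l=\boldsymbol\eta_l^\top G_l\boldsymbol\eta_l/m$ and $p_l=\boldsymbol\eta_l^\top G\boldsymbol\eta_l/m$. The spectral theorem and the Sherman–Morrison formula give
$$\|G\|_F^2=\frac{m\,\mathrm{Im}\,g}{v},\qquad p_l=\frac1{\lambda_l+1/q_l},\qquad|\mathrm{tr}\,G-\mathrm{tr}\,G_l|\le\frac{\mathrm{Im}\,q_l}{v\,|q_l+1/\lambda_l|}\le\frac1v. \tag{17}$$

### 7.2. Proof of Lemma 6.2

We first show that, for $\delta$ small,
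$$|\omega-z|\le y/2\quad\Longrightarrow\quad|\omega-z|\le C\delta y. \tag{18}$$
Rescale the eigenvalues so that $|z|=1$. Then $y\le1$ and $1/m\le2\delta y^2$. Under the left side of (18), $|\omega|\asymp1$, $\mathrm{Im}\,\bar g\asymp y$ and $s(\omega)\le4\delta$.

**Fluctuations.** Let $\mathsf v=\mathbb E|g-\bar g|^2$. Given $G_l$, the variable $q_l$ has mean $\mathrm{tr}\,G_l/m$ and variance $2\|G_l\|_F^2/m^2$. By (17),
$$\mathbb E|q_l-\bar g|^2\le C(\mathsf v+1/m).$$
By distinguishing whether $|q_l-\bar g|\le|\bar g+1/\lambda_l|/2$ or not, we see that
$$\frac{\mathrm{Im}\,q_l}{|q_l+1/\lambda_l|}\le\frac{2(\mathrm{Im}\,\bar g+|q_l-\bar g|)}{|\bar g+1/\lambda_l|}\le C\,\frac{\lambda_l}{|\lambda_l-\omega|}\,(y+|q_l-\bar g|).$$
The Efron–Stein inequality over the columns and (17) now yield $m^2\mathsf v\le Cm\delta(1+\mathsf v/y^2)$. Since $my^2\ge1/(2\delta)$, the last term can be absorbed in the left side. We obtain
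$$\mathsf v\le C/m,\qquad\mathbb E|q_l-\bar g|^2\le C/m,\qquad\mathbb E\|G\|_F^4\le Cm^2. \tag{19}$$

**The equation for $\omega$.** Gaussian integration by parts in $\boldsymbol\eta_l$ gives
$$\mathbb Ep_l=\bar g-\lambda_l\,\mathbb E[gp_l]-\lambda_l\,\mathbb E[\boldsymbol\eta_l^\top G^2\boldsymbol\eta_l]/m^2,$$
that is,
$$\mathbb Ep_l=\frac1{\lambda_l-\omega}+\frac{\omega\lambda_l}{\lambda_l-\omega}\,\mathbb E\Big[(g-\bar g)p_l+\frac{\boldsymbol\eta_l^\top G^2\boldsymbol\eta_l}{m^2}\Big].$$
Insert this in the identity $m^{-1}\sum_l\lambda_lp_l=1+\zeta g$. With $\Delta=\zeta(\omega)-\zeta$, we find
$$\Delta=\omega^2\,\mathbb E\Big[(g-\bar g)\frac{\mathrm{tr}\,GH}{m}+\frac{\mathrm{tr}\,G^2H}{m^2}\Big],\qquad H=\frac1m\sum_l\frac{\lambda_l^2}{\lambda_l-\omega}\,\boldsymbol\eta_l\boldsymbol\eta_l^\top .$$

The matrix $H$ decomposes as
$$H=(K-\zeta)+(\omega-\Delta)\,\mathrm{Id}+\omega\widetilde H,\qquad\widetilde H=\frac1m\sum_l\frac{\lambda_l}{\lambda_l-\omega}\big(\boldsymbol\eta_l\boldsymbol\eta_l^\top-\mathrm{Id}\big).$$
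This decomposition makes the bounds independent of $\lambda_1$ and of $\mathrm{tr}\,\Gamma$. By (7), $|\Delta|\le y\le1$. Also $\mathbb E\|\widetilde H\|_F^2=(m+1)s(\omega)$, and Gaussian hypercontractivity gives $\mathbb E\|\widetilde H\|_F^4\le C(m\delta)^2$. Using $G(K-\zeta)=\mathrm{Id}$, $\|G\|\le1/v$, (19) and Hölder's inequality, we get
$$|\Delta|\le C\Big(\frac1m+\sqrt{\frac\delta m}+\frac{\sqrt\delta}{my}\Big)\le C\delta y.$$
By (7), $|\omega-z|\le2|\Delta|$. This proves (18).

**Conclusion.** The ratio $|\omega-z|/y$ is continuous in $y$ and tends to $0$ as $y\to\infty$. By (18), it cannot take a value in $(C\delta,1/2]$. Hence $|\omega-z|\le C\delta y$ at the point of the lemma, and (19) holds there. The rank bound follows from $\mathrm{rank}\,\Pi_u\le(u^2+1)y^2\|G\|_F^2$.

Furthermore, $\mathbb E|q_j+1/z|^2\le C\delta y^2$. With probability at least $1-C\sqrt\delta$, we thus have $|1/q_j+z|\le C\delta^{1/4}y$, and (17) gives $v\,\mathrm{Im}\,p_j\ge1-C\delta^{1/4}$. Since $\mathrm{Im}\,p_j\ge0$ always, $\mathbb E[v\,\mathrm{Im}\,p_j]\ge1-C\delta^{1/4}$.

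Finally, $v^2/|x-\zeta|^2$ is at most $1$ for all real $x$, and at most $1/2$ outside the window. Therefore
$$m\,v\,\mathrm{Im}\,p_j\le\|\boldsymbol\eta_j\|^2-\tfrac12\|(\mathrm{Id}-\Pi_1)\boldsymbol\eta_j\|^2 .$$
Taking expectations concludes the proof. ∎

## Appendix A: Proofs for the small eigenvalues

In this appendix, $\tau=\tau_n$ and all constants are universal.

### A.1. Proof of Lemma 6.3

We may assume that $n$ is large, since otherwise no $b$ satisfies the condition. The statistic uses a ridge parameter that may be negative, a device known from overparametrized regression [23].

Let $\Lambda=\mathrm{diag}(\lambda_j)$. The subscripts $1$ and $2$ refer to the indices with $\lambda_j>\tau$ and with $\lambda_j\le\tau$. By (3), the first set has at most $n$ elements and $\mathrm{tr}\,\Lambda_2^2\le n\tau^2$.

Take $m$ curves, where $m$ is a large multiple of $n$. For a large constant $L$, put
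$$\gamma=2Lm\tau-\mathrm{tr}\,\Lambda_2,\qquad R=\mathbf Z_2\Lambda_2\mathbf Z_2^\top+\gamma\,\mathrm{Id},\qquad\mathbf v=\mathbf Z_2\Lambda_2b_2 .$$
By (5) and a $\chi^2$ tail bound, with probability at least $0.99$,
$$Lm\tau\preceq R\preceq3Lm\tau,\qquad\tfrac m2\preceq\mathbf Z_1^\top\mathbf Z_1\preceq\tfrac{3m}2,$$
$$\|\mathbf Z_2\Lambda_2\|^2\le Cm\tau^2,\qquad\|\mathbf v\|^2\le2m\tau\,b_2^\top\Lambda_2b_2 .$$
We work on this event.

For $f\in\mathcal H$, write $\mathbf Xf=(\langle X_i,f\rangle)_{i\le m}$ and define the observable quadratic form
$$Q(f)=\|f\|^2-(\mathbf Xf)^\top(W+\gamma)^{-1}\mathbf Xf.$$
If $f=\sum_j\sqrt{\lambda_j}x_jV_j$, then $Q(f)=x^\top Mx$, where $M=\Lambda-\Lambda\mathbf Z^\top(W+\gamma)^{-1}\mathbf Z\Lambda$. Woodbury's formula gives
$$M_{11}=(\Lambda_1^{-1}+\mathbf Z_1^\top R^{-1}\mathbf Z_1)^{-1},\qquad M_{21}=-\Lambda_2\mathbf Z_2^\top R^{-1}\mathbf Z_1M_{11}.$$
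Hence $\tau/2\preceq M_{11}\preceq C\tau$. Since $W+\gamma\succeq R$, all blocks of $M$ have norm at most $C\tau$. The matrix $M-\mathrm{diag}(0,\Lambda_2)$ has rank at most $m+n$, so $\|M\|_F\le C\sqrt n\,\tau$.

As $\|R^{-1/2}\mathbf Z_1M_{11}^{1/2}\|\le1$, we also have
$$b^\top Mb\ge\tfrac12b_1^\top M_{11}b_1+b_2^\top\Lambda_2b_2-3\mathbf v^\top R^{-1}\mathbf v\ge\tau e_n(b)/4 .$$

From $n$ new pairs, form $U=\sum_iY_iX_i/\|\mathbf Y\|$, and take one more curve $X_0$. The coordinates of $U$ are $x=\varrho b+(\mathrm{Id}-bb^\top)^{1/2}Z$, where $\varrho^2\sim\chi_n^2$ is independent of the standard Gaussian sequence $Z$. Given the first $m$ curves, the variable
$$Q(U)-Q(X_0)-\varrho^2\,b^\top Mb$$
has second moment at most $C(\|M\|_F^2+n\|M\|^2)\le Cn\tau^2$. Reject when $Q(U)-Q(X_0)$ exceeds a large multiple of $\sqrt n\,\tau$. Chebyshev's inequality gives both error bounds. ∎

### A.2. Proof of Lemma 6.4

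We first free a large set of columns from signal. We then use these columns to hide the others, one at a time.

Removing coordinates beyond $p$ changes the law of $(\mathbf Z,\mathbf Y)$ by $o(1)$ as $p\to\infty$, so we only consider $j\le p$. Write $u_l=\min(1,\lambda_l/\tau)$ and $e=e_n(b)$, which we may assume positive.

**Step 1: choice of the columns.** The indices with $b_l^2>2eu_l/n$ contribute at most $n/2$ to $\sum_lu_l^2=n$. Among the other indices, choose a finite set that contributes at least $n/3$. Split it into groups $\mathcal G_k$, $k\ge0$, according to $2^{-k-1}<u_l\le2^{-k}$. Discard the groups with fewer than $10m$ elements, which contribute at most $14m$ in total.

Let $\mathcal G$ be the union of the remaining groups, and take $p\ge\max\mathcal G$. Write $m_k=|\mathcal G_k|\ge10m$ and $\ell_k=2^{-k-1}\tau$. For $c_0$ small,
$$\lambda_l\ge\ell_k\ \text{ on }\mathcal G_k,\qquad\Theta:=\sum_km_k\ell_k^2\ge n\tau^2/16,\qquad\sum_{l\in\mathcal G}b_l^4\le2e^2/n .$$

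**Step 2: removing the signal on $\mathcal G$.** The law $\mathbb Q_b^p$ is unchanged if the $b_l$, $l\in\mathcal G$, receive independent random signs. Reveal $\mathbf Z$, subtract from $\mathbf Y$ the contribution of the columns outside $\mathcal G$, and normalize. The correlations become $\beta_l$, with $\beta_l^2\le2b_l^2$ and $\|\beta\|^2\le1/2$.

Relative to $\beta=0$, the second moment of the likelihood ratio is $\mathbb E(1-x)^{-m}$, where $x=\sum_l\pm\beta_l^2$ has independent signs. This Gaussian computation is also used in [25]. For $|x|\le1/2$,
$$(1-x)^{-m}\le1+mx+4m^2x^2e^{2m|x|}.$$
The variable $x$ is centered and sub-Gaussian, with variance proxy at most $8e^2/n$. So removing $b_{\mathcal G}$ costs at most $Cme/\sqrt n$ in total variation. The same bound applies when we restore any part of $b_{\mathcal G}$ at the end.

**Step 3: conditional law of one column.** Now $b_{\mathcal G}=0$. Let $j\notin\mathcal G$ be a coordinate to remove. Write $\lambda=\lambda_j=u_j\tau$ and $\boldsymbol\eta=\boldsymbol\eta_j$. Reveal the columns outside $\mathcal G\cup\{j\}$, subtract their contribution, and normalize. We must compare
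$$\mathbf Y'=\beta\boldsymbol\eta+\sqrt{1-\beta^2}\,\boldsymbol\varepsilon,\qquad\beta^2\le\min(2b_j^2,1/2),$$
with an independent standard Gaussian vector.

Write the $m\times m_k$ matrix $(\sqrt{\lambda_l}\,\boldsymbol\eta_l)_{l\in\mathcal G_k}$ in polar form $W_k^{1/2}O_k$. The Jacobian is proportional to $\det(W_k)^{\nu_k/2}$, where $\nu_k=m_k-m-1$ [19]. Given $O_k$, the matrix $W_k$ is therefore Wishart with $m_k$ degrees of freedom and scale $\Sigma_k$, where
$$\Sigma_k^{-1}=O_k\,\mathrm{diag}(1/\lambda_l)\,O_k^\top\preceq\mathrm{Id}/\ell_k .$$

Let $a_k=m_k\ell_k^2/\Theta$, so that $\sum_ka_k=1$. We reveal the $\sigma$-field $\mathcal F$ generated by the $O_k$ and by the matrices
$$K_k=W_k+a_k\lambda\,\boldsymbol\eta\boldsymbol\eta^\top .$$
Together with the revealed columns, it determines the Gram matrix. Given $\mathcal F$, the density of $\boldsymbol\eta$ with respect to the standard Gaussian law is proportional to $e^{-\Psi}$, where
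$$\Psi(x)=-\frac12\sum_k\Big[a_k\lambda\,x^\top\Sigma_k^{-1}x+\nu_k\log\big(1-a_k\lambda\,x^\top K_k^{-1}x\big)\Big].$$
This density is even and $C^1$, and it vanishes outside a convex set.

The Sherman–Morrison formula gives
$$\nabla\Psi(\boldsymbol\eta)=\lambda\sum_ka_k(\nu_kW_k^{-1}-\Sigma_k^{-1})\,\boldsymbol\eta .$$
For a Wishart matrix $\widetilde W$ with $m_k$ degrees of freedom and identity scale, it is known [21] that
$$\mathbb E\widetilde W^{-1}=\frac{\mathrm{Id}}{\nu_k},\qquad\mathbb E\widetilde W^{-2}=\frac{(m_k-1)\,\mathrm{Id}}{(\nu_k+1)\nu_k(\nu_k-2)}.$$
So the matrices $\nu_kW_k^{-1}-\Sigma_k^{-1}$ are centered, with mean squared Hilbert–Schmidt norm at most $Cm^2/(m_k\ell_k^2)$. They are independent of each other and of $\boldsymbol\eta$. Hence
$$\mathbb E\|\nabla\Psi(\boldsymbol\eta)\|^2\le C\lambda^2m^2/\Theta\le Cu_j^2m^2/n. \tag{20}$$

Next, $-\log(1-q)-q$ is convex and increasing on $[0,1)$. Also $\nu K^{-1}\succeq2\Sigma^{-1}-\Sigma^{-1}K\Sigma^{-1}/\nu$ for positive definite $K$ and $\Sigma$. Consequently,
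$$\nabla^2\Psi\succeq\lambda\sum_ka_k(\nu_kK_k^{-1}-\Sigma_k^{-1})\succeq-\sum_k\frac{\lambda a_k}{\nu_k}\,\Sigma_k^{-1}(K_k-\nu_k\Sigma_k)\Sigma_k^{-1}.$$
We decompose
$$K_k-\nu_k\Sigma_k=(W_k-m_k\Sigma_k)+(m+1)\Sigma_k+a_k\lambda\,\boldsymbol\eta\boldsymbol\eta^\top.$$
The numbers $t_k=\lambda a_k/(\nu_k\ell_k)$ satisfy $t_k\le C2^{-k}/n$ and $\sum_km_kt_k^2\le C/n$. By (5), applied given the $O_k$, the first terms contribute at most $C\sqrt{m/n}$ in operator norm, with probability at least $1-e^{-m}$. The second terms contribute at most $Cm/n$, and the third at most $C\|\boldsymbol\eta\|^2/n$.

For $c_0$ small, the $\mathcal F$-measurable event $E=\{\nabla^2\Psi\succeq-\mathrm{Id}/2\}$ thus has probability at least $1-2e^{-m}$.

**Step 4: removing this column.** We condition on $\mathcal F$. On $E$, the law of $\boldsymbol\eta$ is $1/2$-strongly log-concave, so it has Poincaré constant at most $2$ [3]. For any square integrable $f$, Gaussian integration by parts gives
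$$\|\nabla_{\boldsymbol\eta}\mathbb E[f(\mathbf Y')\mid\boldsymbol\eta]\|^2\le2\beta^2\,\mathrm{Var}(f(\mathbf Y')\mid\boldsymbol\eta).$$
The squared maximal correlation of $\boldsymbol\eta$ and $\mathbf Y'$ is therefore at most $4\beta^2$.

The score of $\mathbf Y'$ relative to the standard Gaussian law is $-\beta\,\mathbb E[\nabla\Psi(\boldsymbol\eta)\mid\mathbf Y']$, and $\nabla\Psi(\boldsymbol\eta)$ is centered by symmetry. So the relative Fisher information is at most $4\beta^4\,\mathbb E[\|\nabla\Psi(\boldsymbol\eta)\|^2\mid\mathcal F]$. The Gaussian logarithmic Sobolev inequality and Pinsker's inequality bound the conditional total variation distance by
$$\beta^2\,\mathbb E\big[\|\nabla\Psi(\boldsymbol\eta)\|^2\mid\mathcal F\big]^{1/2}.$$

Outside $E$ we use only symmetry. The equal mixture of $\mathcal N(\pm x,\mathrm{Id})$ is within $\|x\|^2$ of $\mathcal N(0,\mathrm{Id})$, since its $\chi^2$ divergence is $\cosh\|x\|^2-1$. With (6), the conditional distance is at most $C\beta^2(\mathbb E[\|\boldsymbol\eta\|^2\mid\mathcal F]+\sqrt m)$.

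Taking expectations and using (20), removing coordinate $j$ costs at most $Cb_j^2(u_jm/\sqrt n+me^{-m/2})$. We sum over $j$ and add the costs of Step 2. Since $m\le n$, this proves the lemma. ∎

## Appendix B: Proofs for the cell model

**Proof of (8).** The function $f_D(s)=\frac{d}{ds}\log\mathsf e_D(s^2)$ is the ratio $I_{D/2}(s)/I_{D/2-1}(s)$ of modified Bessel functions, and it takes values in $[0,1]$. The three-term recurrence reads $1/f_D=D/s+f_{D+2}$. Hence $s/(D+s)\le f_D(s)\le\min(s/D,1)$. Integrating over $[0,\sqrt x]$ gives (8). ∎

**Proof of Lemma 6.1.** The ingredients are classical: an equilibrium measure, the Bargmann transform [5] and Talagrand's transport inequality [22].

Let $\mathsf k(w,w')=\prod_I\mathsf e_{D_I}(w_Iw'_I)$. Let $\pi$ minimize $\iint\mathsf k\,d\pi\,d\pi$ among probability measures on the compact closure of $\mathcal W$, and call the minimum $J$. By (8) and continuity, $J\ge\alpha^{-2}$. Perturbing $\pi$ towards a point mass shows that
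$$\int\mathsf k(w,w')\,d\pi(w')\ge J\quad\text{for all }w\in\mathcal W. \tag{21}$$

Draw $w'\sim\pi$, and let $\mu'$ have blocks of squared norms $w_I'$ with independent uniform directions. Define the entire function $F(x)=\mathbb E\exp(x^\top\mu')$. Let $Z,Z',Z''$ be independent standard Gaussian vectors, and put $\xi=Z'/2+\mathrm iZ''/\sqrt2$. Then $Z/2+\xi$ is standard complex Gaussian, so
$$\mathbb E|F(Z/2+\xi)|^2=J .$$
We accept $H_0$ when $y$ belongs to
$$\mathcal A=\{y:\ \mathbb E_\xi|F(y/2+\xi)|^2\le J/\alpha\}.$$
This set is invariant under rotations of the blocks. By Markov's inequality, the test has level $\alpha$.

Let $y=\mu+Z$ and $q=\mathbb P(y\in\mathcal A)$. By Jensen's formula and the circular symmetry of $Z/2+\xi$,
$$\log F(\mu/2)^2\le\mathbb E\log|F(y/2+\xi)|^2 .$$
For fixed $y$ and $y_0\in\mathcal A$, the Kullback–Leibler divergence between the laws of $y/2+\xi$ and $y_0/2+\xi$ is $\|y-y_0\|^2/2$. The Gibbs variational inequality gives
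$$\mathbb E_\xi\log|F(y/2+\xi)|^2\le\log(J/\alpha)+\mathrm{dist}(y,\mathcal A)^2/2 .$$
Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$, applied to the law of $y$ conditioned on $\mathcal A$, gives $\mathbb E\,\mathrm{dist}(y,\mathcal A)^2\le2\log(1/q)$. Altogether,
$$q\le\frac{J}{\alpha F(\mu/2)^2}.$$

It remains to show that $F(\mu/2)\ge J$. Fix $w\in\mathcal W$, and put $\ell_I(w')=\log\mathsf e_{D_I}(w_Iw_I')\ge0$. Let $\bar\ell_I$ be its mean under the probability measure proportional to $\mathsf k(w,w')\,d\pi(w')$. Take $p_I$ proportional to $\bar\ell_I$. These numbers are not all zero, because $J>1$.

Let $\mathcal S=\{I:\|\mu_I\|^2\ge144w_I\}$. The function $s\mapsto\log\mathsf e_D(s^2)$ is convex, nonnegative and zero at $0$. By Jensen's inequality and (21),
$$F(\mu/2)\ge\int\exp\Big(6\sum_{I\in\mathcal S}\ell_I\Big)d\pi\ge J\exp\Big(6\sum_{I\in\mathcal S}\bar\ell_I-\sum_I\bar\ell_I\Big)\ge J .$$
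Hence $q\le1/(\alpha J)\le\alpha$. ∎

## Appendix C: Proofs of technical details

**Proof of Lemma 3.2.** Let $x_j=\log\lambda_j$. Call a half-open dyadic interval $Q$ of length at most $1$ *heavy* if it contains at least $n|Q|^2$ of the $x_j$, counted with multiplicity. Call it *admissible* if it is heavy, or adjacent to a heavy interval of the same length. The maximal admissible intervals are disjoint and cover all the $x_j$.

If a maximal admissible $Q$ is not heavy, choose a heavy neighbor of the same length, and define the parent of $Q$ as the maximal admissible interval containing that neighbor. The parent is adjacent to $Q$, and it is either heavy or at least twice as long. Following parents, we reach a heavy root $R$. The whole chain lies within distance $2|R|$ of $R$.

Group the indices according to their root. Each group $I$ is an interval of indices, with $r_I\ge|R|$ and spread at most $5|R|$. This proves C.2.

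For $j\in I$ and $r_I\le r<1$, take a dyadic length $\ell\in(r,2r]$. The dyadic interval of that length containing $x_j$ is not admissible. Together with its two neighbors, it contains at most $3n\ell^2\le12nr^2$ points. This proves C.3. Keeping only the groups that contain an eigenvalue above $\tau_n$ gives C.1 with $A=e^5$.

In (4), the indices with $\lambda_l\notin[\lambda_j/2,2\lambda_j]$ contribute at most $4A^2$, by (3) and C.1. There are at most $4A^2n$ other indices. Split them into dyadic shells according to $r_I\vee|\log(\lambda_l/\lambda_j)|$. By C.3, each shell contributes at most $C$. Since $r_I\ge n^{-1/2}$, there are at most $C\log(en)$ shells.

For $\lambda_j=j^{-a}$, we form cells until all eigenvalues above $\tau_n$ are covered. Then $\tau_n\asymp n^{-a}$, $h\asymp n$ and $r_I\asymp n^{-1/2}+j/n$ for $j\in I$. The spread of a cell is $O((|I|-1)/j)$. The count in C.3 is $O(1+jr)$. The sum in (4) is $O(r_I^{-2}+j/r_I)=O(n)$.

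For $\lambda_j=e^{-aj}$, the count in C.3 is $O(1)$ and the sum in (4) is $O(n+j)$, with $j\le n$. ∎

**Proof of Corollary 4.2.** Use the inner product $(w,w')=\sum_Iw_Iw'_I/D_I$, so that $\mathcal I_n(B)=\inf_B(w,w)$.

If $\mathcal I_n(B)\le u$, some point mass violates (9) for $t=t(u)$ small, because $\Omega(tw,tw)\le t^2(w,w)$. Part 2 of Theorem 4.1 applies.

If $\mathcal I_n(B)\ge u$, let $w^*$ be the element of smallest norm in the closure of the convex set $w(B)$. Then $(w,w^*)\ge(w^*,w^*)\ge u$ on $w(B)$. The statistic $\sum_Iw_I^*(\xi_I-D_I)/D_I$ has mean $t(w,w^*)$ and variance at most
$$2(w^*,w^*)+4t\,(w^*,w^*)^{1/2}(w,w^*).$$
By Chebyshev's inequality, $B$ is detectable for $t=t(u)$ large. ∎

**Proof of Corollary 4.3.** Corollary 4.2 applies to $B_\gamma(\rho)$.

If $\rho^2<\rho_n^2$, choose $k$ with $\rho^2\le\min(\gamma_k,\sqrt{d_n(k)}/n)$. When $k\le h$, put $b_j^2=\rho^2|I|/d_n(k)$ on the first index of each cell $I$ up to that of $k$. When $k>h$, put $b_k=\rho$. In both cases $b\in B_\gamma(\rho)$, and $\mathcal I_n\le n^2\rho^4/d_n(k)\le1$.

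If $\rho^2\ge2\rho_n^2$, let $k$ be the last index with $\gamma_k>\rho^2/2$. If there is none, the alternative is empty. Otherwise $\sqrt{d_n(k)}/n\le\rho^2/2$, and every $b\in B_\gamma(\rho)$ has $\sum_{j\le k}b_j^2\ge\rho^2/2$.

When $k\le h$, the Cauchy–Schwarz inequality over the cells up to that of $k$ gives $\mathcal I_n\ge1$. When $k>h$, we have $\sum_Iw_I\ge n\rho^2\lambda_k/(2\tau_n)\ge\sqrt n$, so $\mathcal I_n\ge1/(A^2+1)$. ∎

**Proof of Corollary 4.4.** The cell of $j\le h$ has size of order $D(j)=1+j^2/n$. The number $J=n^\nu\le n^{2/3}$ satisfies
$$J^{-ap/2}\big(\sqrt{D(J)}/n\big)^{1-p/2}\asymp\sqrt J/n. \tag{22}$$

For the lower bound, note that $[J,2J]$ contains $M\asymp J/D(J)$ cells. Choose a uniformly random set $S$ of $\lfloor\sqrt M\rfloor$ of them. Put $b_j^2=\epsilon_2\sqrt{D(J)}/n$ on one index of each chosen cell. Then $\|b\|^2\asymp\epsilon_2\sqrt J/n$, and (22) gives the $\ell_p$ constraint for $\epsilon_2$ small. Moreover $\Omega\le C\epsilon_2^2|S\cap S'|$. Comparing the hypergeometric law with the binomial one yields
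$$\mathcal J_n\le\exp\big(e^{C\epsilon_2^2}-1\big)<2.$$

For the upper bound, combine two tests in the cell model at strength $1$. The first is the $\chi^2$ test on the cells that meet $[1,J]$. The second is the Bonferroni test over the individual cells. Together they detect $b$ unless
$$\sum_{j\le J}b_j^2\le C\frac{\sqrt J}{n}\qquad\text{and}\qquad b_j^2\le C\,\frac{\sqrt{D(j)}\,\log n}{n}\ \text{ for all }j\le h .$$
The function $j\mapsto j^{-ap/2}D(j)^{(2-p)/4}$ is decreasing. For such a $b$, the $\ell_p$ constraint and (22) thus give $\sum_{J<j\le h}b_j^2\le C\sqrt J\log n/n$. Finally, $\sum_{j>h}b_j^2\le h^{-a}\le C/n$. So every $b$ in the ball with $\|b\|^2\ge C\sqrt J\log n/n$ is detected. Theorem 4.1 concludes the proof. ∎

## References

[1] Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

[2] Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**.

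[3] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

[4] Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**.

[5] Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* **14**.

[6] Cardot, H., Ferraty, F., Mas, A. and Sarda, P. (2003). Testing hypotheses in the functional linear model. *Scand. J. Statist.* **30**.

[7] Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* **222**.

[8] Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**.

[9] Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* **41**. arXiv:1206.1194.

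[10] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

[11] Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* **412**.

[12] Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* **169**.

[13] Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* **151**.

[14] Lei, J. (2014). Adaptive global testing for functional linear models. *J. Amer. Statist. Assoc.* **109**.

[15] Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* **5**.

[16] Li, Y. and Neykov, M. Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

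[17] Lin, Y. and Lin, Z. (2021). Hypothesis testing for functional linear models via bootstrapping. arXiv:2109.02309.

[18] Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge Univ. Press.

[19] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

[20] Pastur, L. and Shcherbina, M. (2011). *Eigenvalue Distribution of Large Random Matrices.* Amer. Math. Soc.

[21] von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* **15**.

[22] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**.

[23] Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *J. Mach. Learn. Res.* **24**.

[24] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

[25] Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. *Ann. Statist.* **38**.

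[26] Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. Henri Poincaré Probab. Stat.* **58**.
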